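\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcounter{assumption}
\newenvironment{assumption}{\refstepcounter{assumption}\begin{itemize}
\item[{\bf H\arabic{assumption}}]}{\end{itemize}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\pd}{\pi_{\mathrm{data}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\DeclareMathOperator{\sech}{sech}

\title{The Optimal Monte Carlo Effort per Iteration in\\
Biased Stochastic Approximation for Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

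\begin{abstract}
Latent variable models are often trained with importance sampling gradients, whose bias is controlled by increasing the number of samples along the iterations. For the Importance Weighted Autoencoder (IWAE), Surendran et al.\ recover the convergence rate of the unbiased case with $n^{1/4}$ samples at iteration $n$, and ask for the optimal number. This paper determines it up to a constant factor, in the worst case over models and among all algorithms. Let $\rho$ bound the second moment of the normalized importance weights. To reach an $\varepsilon$-critical point of the expected log-likelihood from $n\gtrsim\varepsilon^{-4}$ observations, the budget of model evaluations per observation that is necessary and sufficient is of order
\[
\sqrt{\rho}\,\log(1/\varepsilon)+\frac{\rho\,\log^2(1/\varepsilon)}{\log n}\,.
\]
The lower bound allows adaptive proposals, Markov chains and several passes over the data, and holds with bounded weights. The upper bound is attained by Stochastic Gradient Descent with an explicit estimator and extends, for polynomially larger $n$, to weights with infinite variance. In particular, Adagrad converges at the rate $\mathcal{O}(\log n/\sqrt n)$ with $\mathcal{O}(\rho\log n)$ samples per iteration, and no algorithm guarantees a polynomial rate with $o(\rho\log n)$ samples.
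\end{abstract}

\section{Introduction}

Maximum likelihood estimation with latent variables is a basic source of biased gradients. Given a joint density $p_\theta(x,z)$ and a data distribution $\pd$, the function to be minimized over $\theta\in\R^d$ is
\begin{equation}\label{eq:V}
V(\theta)=-\E_{\pd}\big[\log p_\theta(X)\big]\,,\qquad p_\theta(x)=\int p_\theta(x,z)\,\rmd z\,.
\end{equation}
The gradient of $\log p_\theta(x)$ is a posterior expectation. IWAE \cite{burda} approximates it by self-normalized importance sampling with $k$ draws from a proposal. The resulting bias is $\mathcal{O}(\rho/k)$, where $\rho$ bounds the second moment of the normalized weights.

Surendran, Fermanian, Godichon-Baggioni and Le Corff \cite{surendran} analyze adaptive Stochastic Approximation (SA) with a time-dependent bias. Their bound on $\E[\|\nabla V\|^2]$ for Adagrad is $\mathcal{O}(\log n/\sqrt n)$ as soon as the bias at iteration $n$ is $\mathcal{O}(n^{-1/4})$. For IWAE, this calls for about $\rho\,n^{1/4}$ samples. They leave open how much Monte Carlo effort an iteration really needs \cite[Sections 5.2 and 6]{surendran}.

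A lower bound on the bias of a gradient estimator does not answer this question. An algorithm could compare estimates across observations, learn the bias and subtract it. It could also adapt its proposal or replace importance sampling by a Markov chain. We therefore consider all algorithms that evaluate the model at no more than $k$ latent points per observation. Our contributions are the following.

\begin{itemize}
\item We prove that any such algorithm needs $k\gtrsim\sqrt\rho\log(1/\varepsilon)+\rho\log^2(1/\varepsilon)/\log n$ to guarantee $\E[\|\nabla V\|^2]\le\varepsilon^2$ from $n$ observations. We know of no earlier quantitative lower bound on this budget that holds for every algorithm.
\item We show that Stochastic Gradient Descent (SGD) attains this bound, simultaneously in $\rho$, $\varepsilon$ and $n$, under a single moment condition of any order $\nu>1$ on the weights. When observations are plentiful, the budget is much smaller than the order $\rho$ needed to approximate one posterior expectation.
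\item We deduce that the optimal schedule for the rate of \cite{surendran} is $k_n\asymp\rho\log n$, and that Adagrad attains it. We also show that, under a second moment condition alone, the bounded update assumption of \cite{surendran} prevents their analysis from going below $\rho\,n^{1/4}$.
\end{itemize}

\textbf{Organization of the paper.} Section~\ref{sec:related} describes the estimation problem and reviews earlier work. Section~\ref{sec:framework} defines the class of algorithms and states the assumptions. Section~\ref{sec:results} contains the lower and upper bounds, and Section~\ref{sec:iwae} compares them with existing training schemes. The proofs are in the appendix.

\section{Setting and Related Works}\label{sec:related}

\textbf{Importance Weighted Gradients.} Fix $\theta$ and $x$, draw $Z$ from a proposal $q_\theta(\cdot\mid x)$, and define the weight and the score by
\[
W=\frac{p_\theta(x,Z)}{q_\theta(Z\mid x)}\,,\qquad G=\nabla_\theta\log p_\theta(x,Z)\,.
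\]
Then $\E[W]=p_\theta(x)$, which is unknown, and Fisher's identity reads
\begin{equation}\label{eq:mu}
\nabla_\theta\log p_\theta(x)=\mu:=\E[WG]/\E[W]\,.
\end{equation}
IWAE estimates $\mu$ by $\sum_lW_lG_l/\sum_lW_l$ from $k$ independent copies of $(W,G)$. Its bias is bounded in \cite[Theorem 2.1]{agapiou} and \cite[Theorem B.1]{surendran}. The sample size needed to approximate a single integral accurately is studied in \cite{agapiou,chatterjee,block}.

\textbf{Bias Reduction.} The jackknife \cite{nowozin} improves the order of the bias under further moment conditions. For bounded weights, the estimator of \cite{cardoso} used in BR-IWAE has exponentially small bias. With only $\nu$ moments, independent Metropolis--Hastings has a bias of order $k^{-(\nu-1)}$ after $k$ steps, which is sharp up to logarithms \cite{deligiannidis}. Coupling and multilevel methods \cite{deligiannidis,ishikawa,shi} reduce or remove the bias using a random number of samples, which is small on average but occasionally very large. The closest follow-up to \cite{surendran} is \cite{godichon}, where multilevel versions of Adagrad and AMSGRAD reach the rate $\mathcal{O}(\log^2n/\sqrt n)$ for geometrically ergodic chains. Iteration $n$ then costs $\mathcal{O}(\log n)$ on average and up to $n^{1/2}$.

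\textbf{Lower Bounds.} The impossibility of general-purpose unbiased nested estimation is discussed in \cite{rainforth}. The lower bounds of \cite{hu} for Conditional Stochastic Optimization concern an abstract oracle whose bias is prescribed, whereas our algorithms see the individual samples. We use the method of two priors with matching moments, in the form developed by Wu and Yang \cite{wu} for estimating the support size of a distribution. A ratio of logarithms similar to ours appears in their sample complexity.

\textbf{Origin of the Estimator.} Our upper bound uses the priority sampling of Duffield, Lund and Thorup \cite{duffield}, the estimation of a reciprocal by a series of products of independent samples \cite{blanchet,chopin}, and powers of the Fej\'er kernel, which are classical in approximation theory. The series only converges if the scale of $\E[W]$ is roughly known. The priority threshold supplies a scale whose rank has a Beta distribution, whatever the law of the weights. Our main observation is that one can extrapolate in this rank, and so imitate a sample much larger than the available one.

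\section{Stochastic Approximation with a Monte Carlo Budget}\label{sec:framework}

\subsection{Framework}

An \emph{instance} consists of positive densities $p_\theta(x,z)$ and $q_\theta(z\mid x)$, for $\theta\in\R^d$, and of a distribution $\pd$ for which $V$ is finite. As in \cite{surendran}, the model is not required to contain $\pd$.

An \emph{algorithm with budget $(n,k)$} receives independent observations $X_1,\dots,X_n$ with law $\pd$. It knows the proposal, and accesses the model only through \emph{calls}. A call specifies an index $j$ and a latent point $z$, and returns the whole function $\theta\mapsto p_\theta(X_j,z)$. Each index may be used in at most $k$ calls. Apart from this, the calls may be randomized, made in any order, and chosen from all previous answers. The algorithm finally returns a point $\hat\theta\in\R^d$.

This definition includes the adaptive SA recursion
\begin{equation}\label{eq:ASA}
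\theta_{j+1}=\theta_j-\gamma_{j+1}A_jH_j\,,\qquad\theta_0=0\,,
\end{equation}
whenever the gradient estimate $H_j$ is computed from $X_{j+1}$ and at most $k$ latent samples. Our upper bounds have this form, and only use the value and the gradient of $p_\theta(X_{j+1},z)$ at $\theta_j$.

\subsection{Assumptions}

\begin{assumption}
For all $(x,z)$, the map $\theta\mapsto\log p_\theta(x,z)$ is continuously differentiable and $\|\nabla_\theta\log p_\theta(x,z)\|\le1$.
\end{assumption}
A bounded score is also assumed in \cite[Theorem B.1]{surendran}. By dominated convergence, H1 justifies \eqref{eq:mu} and differentiation under the expectation in \eqref{eq:V}. It gives $\|\mu\|\le1$ and $\|\nabla V\|\le1$.

\begin{assumption}
The gradient $\nabla V$ is $1$-Lipschitz, and $V(0)-\inf V\le1$.
\end{assumption}
This is the usual smooth non-convex setting. The constants in H1 and H2 are set to one to lighten the notation. The last assumption depends on two parameters $\nu\in(1,2]$ and $\rho\ge4$, which the algorithm knows.

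\begin{assumption}
For all $\theta$ and $x$, $\E[W^\nu]\le\rho^{\nu-1}\E[W]^\nu$.
\end{assumption}
Equivalently, the R\'enyi divergence of order $\nu$ of the posterior from the proposal is at most $\log\rho$. The case $\nu=2$ corresponds to \cite{surendran}, where the constant obtained in the proof of Theorem B.1 is proportional to $\E[W^2]/\E[W]^2$. For $\nu<2$, the weights may have infinite variance. We say that the weights are \emph{$\rho$-bounded} if $W\le\rho\,\E[W]$ for all $\theta$ and $x$. This implies H3 for every $\nu$.

\section{Main Results}\label{sec:results}

\subsection{The Optimal Number of Samples}

Let $k^*_\nu(n,\varepsilon,\rho)$ be the smallest $k\ge1$ for which some algorithm with budget $(n,k)$ satisfies $\E[\|\nabla V(\hat\theta)\|^2]\le\varepsilon^2$ on every instance satisfying H1--H3. Define
\[
n_\nu(\varepsilon)=320\,\varepsilon^{-4}\,(22/\varepsilon)^{(2-\nu)/(\nu-1)}\,.
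\]
In particular, $n_2(\varepsilon)=320\,\varepsilon^{-4}$ has the order of the usual iteration count of unbiased SGD \cite{ghadimi}.

\begin{theorem}\label{thm:main}
For each $\nu\in(1,2]$ there is a constant $C_\nu$ such that, for all $d\ge1$, $\rho\ge4$, $0<\varepsilon\le1/200$ and $n\ge n_\nu(\varepsilon)$,
\[
\frac{\Phi}{2200}\le k^*_\nu(n,\varepsilon,\rho)\le C_\nu\Phi\,,\qquad\text{where}\quad
\Phi=\sqrt\rho\,\log(1/\varepsilon)+\frac{\rho\log^2(1/\varepsilon)}{\log n}\,.
\]
\end{theorem}

There are three regimes. When $n$ is polynomial in $1/\varepsilon$, the optimal budget is of order $\rho\log(1/\varepsilon)$. For larger $n$, observations can replace latent samples, but the budget only decreases like $1/\log n$. Once $\log n$ exceeds $\sqrt\rho\log(1/\varepsilon)$, the budget stays of order $\sqrt\rho\log(1/\varepsilon)$, however many observations are available. The tail of the weights affects only the constant and the range of $n$.

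\subsection{Lower Bound for All Algorithms}

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $\rho\ge4$, $0<\varepsilon\le1/200$ and $n\ge1/\varepsilon$. Assume that an algorithm with budget $(n,k)$ satisfies $\E[\|\nabla V(\hat\theta)\|^2]\le\varepsilon^2$ on every instance with $\rho$-bounded weights satisfying H1 and H2. Then
\[
k\ge\max\Big\{\frac{\sqrt\rho\,\log(1/\varepsilon)}{9}\,,\ \frac{\rho\log^2(1/\varepsilon)}{2160\log n}\Big\}\,.
\]
\end{theorem}

The hard instances have one parameter, a uniform prior used as the proposal, and a Bernoulli decoder. For each observation, a hidden fraction $t$ of the latent points explains the data well, where either $t=0$ or $t\ge1/\rho$. The critical points of $V$ depend on the proportion of observations with $t=0$. The calls essentially reveal only the first $\min\{k,\log n\}$ moments of $t$, and these moments do not determine that proportion.

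\subsection{An Estimator Attaining the Lower Bound}

The building block is Algorithm~\ref{alg:priority}. It is invariant under a rescaling of the weights, so it needs no information on $p_\theta(x)$.

\begin{algorithm}[ht]
\caption{\textbf{Priority Gradient Estimator $T_{i,K}$}}\label{alg:priority}
\begin{algorithmic}
\STATE {\bfseries Input:} Integers $1\le m\le i<K$ and independent copies $(W_l,G_l)_{1\le l\le K}$ of $(W,G)$.
\STATE Draw independent $U_1,\dots,U_K$, uniform on $(0,1)$, and compute the priorities $W_l/U_l$.
\STATE Let $\tau$ be the $(i+1)$-th largest priority.
\STATE Let $l_1<\dots<l_m$ be the $m$ smallest indices whose priority exceeds $\tau$.
\STATE Set $Y_j=(W_{l_j}/\tau-1)_+$ for $1\le j\le m$.
\STATE Set $S=(1+Y_1)\,G_{l_1}\sum_{j=0}^{m-1}(-1)^j\,Y_2\cdots Y_{j+1}$, where the empty product is $1$.
\STATE {\bfseries Output:} The projection $T_{i,K}$ of $S$ onto the centered Euclidean ball of radius $2^m$.
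\end{algorithmic}
\end{algorithm}

The series defining $S$ is accurate when $\tau$ is large enough, which is likely only if $K/i\gtrsim\rho$. When the budget is too small for this, we take a signed combination of several $T_{i,K}$ in which the contributions of small thresholds nearly cancel. Its coefficients, given in \eqref{eq:cj}, depend only on $\nu$, $\rho$, $m$ and $k$.

\begin{theorem}\label{thm:estimator}
Assume that $W>0$, $\|G\|\le1$ and $\E[W^\nu]\le\rho^{\nu-1}\E[W]^\nu<\infty$. Let $m\ge1$ be an integer and $\bar\rho=3^{\nu/(\nu-1)}\rho$.
\begin{itemize}
\item[$(i)$] If $k\ge6\bar\rho m$, then $T=T_{m,k}$ satisfies
\[
\|\E[T]-\mu\|\le11\cdot2^{-(\nu-1)m}\qquad\text{and}\qquad\E[\|T\|^2]\le10\cdot2^{(2-\nu)m}\,.
\]
\item[$(ii)$] If $48\sqrt{\bar\rho}\,m\le k<6\bar\rho m$, then the estimator $T$ in \eqref{eq:cj} uses $k$ samples and satisfies
\[
\|\E[T]-\mu\|\le11\cdot2^{-(\nu-1)m}\qquad\text{and}\qquad\|T\|\le\exp\big(3000\,\bar\rho\,m^2/k\big)\,.
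\]
\end{itemize}
\end{theorem}

An accuracy $\varepsilon$ corresponds to $m\asymp\log(1/\varepsilon)$, and SGD tolerates updates whose size is a small power of $n$. In $(ii)$, the constraint on $k$ then gives the first term of $\Phi$, and the bound on $\|T\|$ gives the second.

\subsection{Application to Adagrad}

We consider Adagrad \cite{duchi} in the form studied in \cite{surendran}. This is \eqref{eq:ASA} with $\gamma_j=c_\gamma j^{-1/2}$ and
\[
A_j=\Big[\delta I_d+\mathrm{Diag}\Big(\frac1{j+1}\sum_{l=0}^jH_lH_l^\top\Big)\Big]^{-1/2},\qquad c_\gamma,\delta>0\,.
\]

\begin{corollary}\label{cor:adagrad}
Assume that H1--H3 hold with $\nu=2$. Let $m_j=\lceil\frac14\log_2(j+2)\rceil$ and $k_j=\lceil54\rho m_j\rceil$. Let $H_j=-T_{m_j,k_j}$, computed with $m=m_j$ at $(\theta_j,X_{j+1})$. If $R$ is uniform on $\{0,\dots,n\}$ and independent of the iterates, then
\[
\E\big[\|\nabla V(\theta_R)\|^2\big]\le C\,\frac{\log(n+2)}{\sqrt{n+1}}\,,
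\]
where $C$ depends only on $c_\gamma$ and $\delta$.

Conversely, let $c\in(0,1]$. If algorithms with budgets $(n,k_n)$ achieve $\E[\|\nabla V(\hat\theta)\|^2]=\mathcal{O}(n^{-c})$ uniformly over the instances of Theorem~\ref{thm:lower}, then $k_n\ge c^2\rho\log n/35000$ for all large $n$.
\end{corollary}

The upper bound only uses H3 conditionally on the past. It therefore remains valid when an encoder is trained along with $\theta$, as long as the successive proposals satisfy H3.

\section{Application to IWAE and BR-IWAE}\label{sec:iwae}

Table~\ref{tab} compares the available guarantees. Its second row follows by inserting the bias bound of \cite{cardoso} into \cite[Corollary 4.5]{surendran}. Thus, for bounded weights, a logarithmic schedule was already within reach of existing results, and Theorem~\ref{thm:lower} shows that it is optimal. Corollary~\ref{cor:adagrad} obtains the same schedule under the condition used for plain IWAE.

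\begin{table}[ht]
\centering
\caption{Order of the largest number of samples spent on one observation during $n$ iterations.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Condition & Samples & Rate\\
\midrule
IWAE \cite{surendran} & second moment & $\rho\,n^{1/4}$ & $\log n/\sqrt n$\\
BR-IWAE \cite{cardoso,surendran} & $\rho$-bounded weights & $\rho\log n$ & $\log n/\sqrt n$\\
Multilevel Adagrad \cite{godichon} & geometric ergodicity & $n^{1/2}$ (mean $\log n$) & $\log^2n/\sqrt n$\\
Corollary~\ref{cor:adagrad} & second moment & $\rho\log n$ & $\log n/\sqrt n$\\
\midrule
Every algorithm & $\rho$-bounded weights & at least $\rho\log n$ & any $n^{-c}$\\
\bottomrule
\end{tabular}
\end{table}

The updates in Corollary~\ref{cor:adagrad} have a bounded second moment, but their range grows with $n$. In contrast, the results of \cite{surendran} for Adagrad, RMSProp and AMSGRAD assume that the updates are bounded by a constant $M$ (their assumption H5). The next elementary bound shows that this difference matters. It rests on a rare latent state, as do the lower bounds for approximate samplers in \cite{shin}.

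\begin{proposition}\label{prop:bounded}
Let $k\ge\rho$ and $M\ge1$. Let $T$ be a possibly randomized function of $k$ independent copies of $(W,G)$ such that $\|T\|\le M$. There is a law of $(W,G)$ with $\|G\|\le1$ and $\E[W^2]\le\rho\,\E[W]^2$ under which $\|\E[T]-\mu\|\ge\rho/(128Mk)$.
\end{proposition}

Hence no estimator built from the weights and scores satisfies both the bounded update assumption and the $\mathcal{O}(n^{-1/4})$ bias condition of \cite{surendran}, uniformly under H3 with $\nu=2$, with $o(\rho\,n^{1/4})$ samples.

\section{Discussion}

We have determined, up to a constant, the number of latent samples per observation needed to find an approximate critical point of a marginal likelihood. The schedule $n^{1/4}$ of \cite{surendran} can be reduced to $\log n$, and no change of estimator or optimizer reduces it further.

Our budget is the largest effort spent on one observation, which is what a deterministic schedule prescribes. The lower bound does not concern the mean of a random budget, and it is a worst case over models accessed as black boxes. The constants have not been optimized, and the regime $k\ll\rho$ requires so many observations that its interest is mainly theoretical. We leave open the range $\varepsilon^{-4}\lesssim n<n_\nu(\varepsilon)$ for $\nu<2$, as well as an analogue of Corollary~\ref{cor:adagrad} for AMSGRAD.

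\appendix

\section{Lower Bound Proofs}

Throughout the appendix, $\ell=\log(1/\varepsilon)$, $\mathcal{T}_D$ is the Chebyshev polynomial of degree $D$, and $\TV$ is the total variation distance.

\subsection{Proof of Theorem~\ref{thm:lower}}

We start with a standard construction in the spirit of \cite{wu}, which we prove for completeness.

\begin{lemma}\label{lem:priors}
Let $0<2a\le\lambda\le1$, and let $D,k\ge1$ be integers. There are finitely supported probability measures $\Lambda_+,\Lambda_-$ on $\{0\}\cup[a,\lambda]$, with the same moments up to order $D$, such that
\[
\Lambda_-(\{0\})=0\,,\qquad\Delta:=\Lambda_+(\{0\})\ge\exp\big(-3D\sqrt{a/\lambda}\big)\,.
\]
The mixtures $Q_\pm=\int\mathrm{Bernoulli}(t)^{\otimes k}\Lambda_\pm(\rmd t)$ are equal if $k\le D$. If $\lambda\le D/(15k)$, then $\TV(Q_+,Q_-)\le e^{-D}/3$.
\end{lemma}

\begin{proof}
Let $t_0<\dots<t_D$ be the points of $[a,\lambda]$ at which $F(t)=\mathcal{T}_D\big(\frac{\lambda+a-2t}{\lambda-a}\big)$ takes the values $F(t_j)=(-1)^j$. Let $L_0,\dots,L_D$ be the associated Lagrange polynomials. The signed measure $\sigma=\delta_0-\sum_jL_j(0)\delta_{t_j}$ annihilates all polynomials of degree at most $D$. Since $0<t_0$, the sign of $L_j(0)$ is $(-1)^j$. With $x=\sqrt{a/\lambda}\le2^{-1/2}$, we get
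\[
1\le\sum_j|L_j(0)|=F(0)=\mathcal{T}_D\Big(\frac{1+x^2}{1-x^2}\Big)\le\Big(\frac{1+x}{1-x}\Big)^D\le e^{3Dx}\,.
\]
The positive and negative parts of $\sigma$ both have mass $(1+F(0))/2\le F(0)$. Normalizing them gives $\Lambda_+$ and $\Lambda_-$, with $\Delta\ge1/F(0)$.

Now write $\mathrm{Bernoulli}(t)=\delta_0+t(\delta_1-\delta_0)$ and expand the tensor power. The coefficient of $t^j$ is a sum of $\binom kj$ signed measures, each of $\ell^1$ norm $2^j$. The $j$-th moments of $\Lambda_\pm$ agree for $j\le D$ and differ by at most $\lambda^j$ otherwise. Hence
\[
\TV(Q_+,Q_-)\le\frac12\sum_{D<j\le k}\binom kj(2\lambda)^j\le\frac12\sum_{D<j\le k}\Big(\frac{2ek\lambda}{j}\Big)^j.
\]
The sum is empty if $k\le D$. If $\lambda\le D/(15k)$, its $j$-th term is at most $e^{-j}$ because $2e^2<15$, and $\frac12\sum_{j>D}e^{-j}\le e^{-D}/3$.
\end{proof}

The next lemma turns these measures into latent variable models.

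\begin{lemma}\label{lem:model}
In Lemma~\ref{lem:priors}, take $a=2/\rho$ and assume that $n\TV(Q_+,Q_-)\le1/3$. For every algorithm with budget $(n,k)$, the supremum of $\E[\|\nabla V(\hat\theta)\|^2]$ over the instances of Theorem~\ref{thm:lower} is at least $\Delta^2/192$.
\end{lemma}

\begin{proof}
The model will depend only on the first coordinate of $\theta$, so we take $d=1$.

\textbf{The instances.} Let $N\ge1$. Observations are pairs $(i,y)\in\{1,\dots,N\}\times\{0,1\}$, and $\pd$ is uniform on the pairs $(i,1)$. The latent space is $\{1,\dots,N\}$ and the proposal is uniform. Set
\[
\psi(\theta)=\tfrac12\log\cosh\theta\,,\qquad\omega(\theta)=\tfrac12\arctan(\sinh\theta)\,,\qquad\eta=\Delta/(12\rho)\,.
\]
Then $\psi'=\frac12\tanh$, $\omega'=\frac12\sech$, $|\omega|\le1$, $|\psi''|\le\frac12$ and $|\omega''|\le\frac14$. Given a table $\xi\in\{0,1\}^{N\times N}$, define
\[
f_\theta(i,z)=\tfrac16\,\eta^{1-\xi_{iz}}\exp\big(-\psi(\theta)+(1-\xi_{iz}-\Delta/2)\,\omega(\theta)\big)\in(0,\tfrac12)\,,
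\]
and the probability mass function
\[
p_\theta((i,1),z)=N^{-2}f_\theta(i,z)\,,\qquad p_\theta((i,0),z)=N^{-2}\big(1-f_\theta(i,z)\big)\,.
\]
Call $\xi$ \emph{admissible} if each row is either zero or contains at least $N/\rho$ ones.

\textbf{Verifying the assumptions.} We have $|\partial_\theta\log f_\theta|\le|\psi'|+|\omega'|\le1$. Since $f_\theta\le\frac12$, also $|\partial_\theta\log(1-f_\theta)|\le1$, so H1 holds.

The second derivative of $\log p_\theta((i,1))$ is the posterior mean of $\partial^2_\theta\log f_\theta$ plus the posterior variance of $\partial_\theta\log f_\theta$. The latter takes at most two values, at distance $\omega'\le\frac12$. Hence $|V''|\le\frac12+\frac14+\frac1{16}\le1$. Moreover $V(\theta)-V(0)\ge\psi(\theta)-|\omega(\theta)|\ge-1$, so H2 holds.

Let $\xi$ be admissible. For an observation $(i,0)$, any two weights are within a factor $2$. For $(i,1)$, the weights are constant if row $i$ is zero. Otherwise, since $\eta e^{\omega}\le1$, the largest weight is attained at each of the at least $N/\rho$ points where $\xi_{iz}=1$. In all cases the weights are $\rho$-bounded.

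\textbf{Locating the critical points.} Let $\zeta$ be the proportion of zero rows. Let $\upsilon(\theta)$ be the average over $i$ of the posterior probability of $\{z:\xi_{iz}=0\}$ given $(i,1)$. This probability is $1$ for a zero row, and at most $\rho\eta e^{\omega}\le\Delta/4$ for any other row of an admissible table. By Fisher's identity,
\[
V'(\theta)=\tfrac12\big(\tanh\theta-(\upsilon(\theta)-\Delta/2)\sech\theta\big)\,,\qquad\zeta\le\upsilon(\theta)\le\zeta+\Delta/4\,.
\]
Since $|\tanh\theta|+\sech\theta\ge1$, it follows that
\begin{equation}\label{eq:sep}
|V'(\theta)|\ge\Delta/8\qquad\text{if }(\zeta\ge3\Delta/4\text{ and }\theta\le0)\text{ or }(\zeta=0\text{ and }\theta\ge0)\,.
\end{equation}

\textbf{Random tables.} Under $\PP_\pm$, draw $t_1,\dots,t_N$ independently from $\Lambda_\pm$, then draw independent entries $\xi_{iz}\sim\mathrm{Bernoulli}(t_i)$, and run the algorithm on the resulting instance. Let $E_+$ be the event that $\xi$ is admissible and $\zeta\ge3\Delta/4$. Let $E_-$ be the event that $\xi$ is admissible and $\zeta=0$. By Hoeffding's inequality, a row with $t_i\ge2/\rho$ has fewer than $N/\rho$ ones with probability at most $e^{-2N/\rho^2}$. A union bound and the law of large numbers give $\PP_\pm(E_\pm)\to1$ as $N\to\infty$.

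The observations and the internal randomness of the algorithm are independent of $\xi$ and have the same law under $\PP_+$ and $\PP_-$. Condition on them, and suppose that the $n$ observed rows are distinct, which fails with probability at most $n^2/N$. The answer to a call is a fixed function of one entry $\xi_{iz}$. Given $t_1,\dots,t_N$ and all previous answers, an entry of row $i$ that has not yet been read is $\mathrm{Bernoulli}(t_i)$, whichever column is chosen. The law of the run is therefore unchanged if the new entries requested in row $i$ are read, in order, from a list of $k$ independent $\mathrm{Bernoulli}(t_i)$ variables. The output is then a function of $n$ independent lists with law $Q_\pm$. Consequently,
\[
|\PP_+(\hat\theta\le0)-\PP_-(\hat\theta\le0)|\le n\TV(Q_+,Q_-)+n^2/N\le1/3+n^2/N\,.
\]
Thus $\PP_+(\hat\theta\le0,E_+)+\PP_-(\hat\theta>0,E_-)\ge2/3-o(1)$. By \eqref{eq:sep}, there is an admissible table for which $|V'(\hat\theta)|\ge\Delta/8$ with probability at least $1/3-o(1)$. Letting $N\to\infty$ gives the result.
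\end{proof}

We now prove the theorem. Whenever Lemma~\ref{lem:model} applies, the guarantee of the algorithm gives $\Delta\le14\varepsilon\le\sqrt\varepsilon$. By Lemma~\ref{lem:priors} with $a=2/\rho$, this implies
\begin{equation}\label{eq:key}
D^2\ge\rho\lambda\ell^2/72\,.
\end{equation}
First take $D=k$ and $\lambda=1$, which is allowed since $\rho\ge4$. Then $Q_+=Q_-$, so $k^2\ge\rho\ell^2/72$. This proves the first bound.

Next take $D=\lceil\log n\rceil$ and $\lambda=D/(15k)$, and note that $\ell\le D\le2\log n$. There are three cases.
\begin{itemize}
\item If $4/\rho\le\lambda\le1$, then $n\TV(Q_+,Q_-)\le1/3$, and \eqref{eq:key} gives $k\ge\rho\ell^2/(1080D)$.
\item If $\lambda>1$, then $k<D$, so that $k\ge k^2/D\ge\rho\ell^2/(72D)$.
\item If $\lambda<4/\rho$, then $k>\rho D/60\ge\rho\ell^2/(60D)$.
\end{itemize}
In each case $k\ge\rho\ell^2/(2160\log n)$. \qed

\subsection{Proof of Proposition~\ref{prop:bounded}}

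Let $w=8Mk$, $t=\rho/(2w^2)$, and let $e_1$ be a unit vector. Under the first law, $(W,G)=(1,0)$, so $\mu=0$. Under the second, $(W,G)=(w,e_1)$ with probability $t$ and $(1,0)$ otherwise. For this law, $\E[W^2]\le1+\rho/2\le\rho\,\E[W]^2$. Since $tw=\rho/(16Mk)\le1$, we have $\|\mu\|=tw/(1-t+tw)\ge tw/2$.

The two laws of the sample are at total variation distance at most $kt$, so the two means of $T$ differ by at most $2Mkt=tw/4$. One of the two biases is therefore at least $tw/8=\rho/(128Mk)$. \qed

\section{Upper Bound Proofs}

\subsection{Proof of Theorem~\ref{thm:estimator}}

For $t>0$ and $U$ uniform on $(0,1)$ and independent of $W$, let
\[
u(t)=\PP(W/U>t)=\E[\min\{1,W/t\}]\,.
\]
The function $u$ is continuous, goes from $1$ to $0$, and is strictly decreasing on $\{u<1\}$. Thus the priorities have no ties almost surely, and each value of $u$ in $(0,1)$ determines $t$. We call $u(\tau)$ the \emph{rank} of the threshold.

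\begin{lemma}\label{lem:rank}
In Algorithm~\ref{alg:priority}, the rank $u(\tau)$ has a density proportional to $u^i(1-u)^{K-i-1}$ on $(0,1)$. The conditional law of $T_{i,K}$ given $u(\tau)=u$ does not depend on $(i,K)$. Its mean $h(u)$ satisfies $\|h(u)-\mu\|\le2^{m+1}$ for all $u$. For $u\le1/\bar\rho$,
\[
\|h(u)-\mu\|\le10\cdot2^{-(\nu-1)m}\qquad\text{and}\qquad\E\big[\|T_{i,K}\|^2\mid u(\tau)=u\big]\le9\cdot2^{(2-\nu)m}\,.
\]
\end{lemma}

\begin{proof}
The variables $u(W_l/U_l)$ are independent and uniform, and $u(\tau)$ is the $(i+1)$-th smallest of them. This gives the density.

Condition on $\tau$, on the index attaining it, and on the set of the $i$ indices with larger priority. The samples with these $i$ indices are then independent, each distributed as $(W,G)$ given $W/U>\tau$. The indices $l_1,\dots,l_m$ are fixed by the conditioning. Hence, given $\tau$, the $m$ selected pairs are independent with law
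\[
P_\tau(\rmd w,\rmd g)=u^{-1}\min\{1,w/\tau\}\,P(\rmd w,\rmd g)\,,
\]
where $P$ is the law of $(W,G)$ and $u=u(\tau)$. This law does not involve $(i,K)$. The bound $\|h(u)-\mu\|\le2^m+1\le2^{m+1}$ follows from the projection.

Write $\E_\tau$ for the conditional expectation and $y=\E_\tau[Y_1]$. Since $\min\{1,w/\tau\}\max\{1,w/\tau\}=w/\tau$,
\[
1+y=\frac{\E[W]}{\tau u}\,,\qquad\E_\tau[(1+Y_1)G_{l_1}]=\frac{\E[WG]}{\tau u}=(1+y)\mu\,.
\]
By independence,
\begin{equation}\label{eq:ES}
\E_\tau[S]=(1+y)\,\mu\sum_{j=0}^{m-1}(-y)^j=\big(1-(-y)^m\big)\mu\,.
\end{equation}
Assume now that $u\le1/\bar\rho$, that is, $(\rho u)^{1-1/\nu}\le1/3$. For this fixed value of $\tau$ we have $\PP(W>\tau)\le u$, so H\"older's inequality gives
\[
\E[W]-\tau u=\E[(W-\tau)_+]\le\E[W^\nu]^{1/\nu}u^{1-1/\nu}\le(\rho u)^{1-1/\nu}\,\E[W]\le\E[W]/3\,.
\]
Therefore $\E[W]/(\tau u)\le3/2$, and
\[
\E_\tau[Y_1^\nu]\le\frac{\E[W^\nu]}{\tau^\nu u}\le(\rho u)^{\nu-1}\Big(\frac{\E[W]}{\tau u}\Big)^\nu\le2^{-\nu}\,.
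\]
In particular $0\le y\le1/2$. By Minkowski's inequality and independence, $\E_\tau[\|S\|^\nu]^{1/\nu}\le\frac32\sum_{j\ge0}2^{-j}=3$, so $\E_\tau[\|S\|^\nu]\le9$. Finally, the projection satisfies
\[
\|T_{i,K}-S\|\le2^{-(\nu-1)m}\|S\|^\nu\,,\qquad\|T_{i,K}\|^2\le2^{(2-\nu)m}\|S\|^\nu\,.
\]
Taking expectations and using \eqref{eq:ES} with $y^m\le2^{-(\nu-1)m}$ proves the last two bounds.
\end{proof}

By Lemma~\ref{lem:rank}, every probability density $\kappa$ on $(0,1)$ with $\int_{1/\bar\rho}^1\kappa\le10^{-m}$ satisfies
\begin{equation}\label{eq:kernel}
\Big\|\int_0^1h(u)\kappa(u)\,\rmd u-\mu\Big\|\le10\cdot2^{-(\nu-1)m}+2\cdot5^{-m}\le11\cdot2^{-(\nu-1)m}\,.
\end{equation}

\textbf{Proof of $(i)$.} The rank exceeds $1/\bar\rho$ if and only if at most $m$ of the $k$ uniform variables lie below $1/\bar\rho$. Their number $N_0$ is binomial, and
\[
\PP(N_0\le m)\le2^m\,\E[2^{-N_0}]\le2^me^{-k/(2\bar\rho)}\le(2e^{-3})^m\le10^{-m}\,.
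\]
The bias bound follows from \eqref{eq:kernel}. The second moment is at most $9\cdot2^{(2-\nu)m}+4^m10^{-m}\le10\cdot2^{(2-\nu)m}$.

\medskip
For $(ii)$, we build a polynomial density of degree less than $k$ to which \eqref{eq:kernel} applies. We need the following properties of the Fej\'er kernel.

\begin{lemma}\label{lem:fejer}
For each integer $r\ge2$ there is a polynomial $J$ of degree $r-1$, with $J(0)=1$ and only positive real roots, such that
\[
0\le J(u)\le\frac1{r^2u}\ \text{ on }(0,1]\,,\qquad J(u)\ge\frac23\ \text{ on }[0,r^{-2}]\,,\qquad J(-u)\le e^{2r\sqrt u}\ \text{ for }u\ge0\,.
\]
\end{lemma}

\begin{proof}
Let $J(u)=(1-\mathcal{T}_r(1-2u))/(2r^2u)$, so that $J(\sin^2\phi)=\big(\sin(r\phi)/(r\sin\phi)\big)^2$. This gives the first bound. It also gives $J(u)=\prod_{j=1}^{r-1}(1-u/u_j)$ with $u_j=\sin^2(\pi j/r)\ge4/r^2$. A Taylor expansion at $\phi=0$ yields $\sum_j1/u_j=-J'(0)=(r^2-1)/3$. For $0\le u\le r^{-2}$, all factors lie in $[0,1]$, so $J(u)\ge1-u\sum_j1/u_j\ge2/3$. Finally, for $u=\sinh^2\phi$ with $\phi>0$,
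\[
J(-u)=\Big(\frac{\sinh(r\phi)}{r\sinh\phi}\Big)^2=\Big(\frac1r\sum_{j=0}^{r-1}e^{(r-1-2j)\phi}\Big)^2\le e^{2r\phi}\le e^{2r\sqrt u}\,.\qedhere
\]
\end{proof}

\textbf{Definition of the estimator in $(ii)$.} Set
\[
\bar m=m+1\,,\qquad r=\lceil5\sqrt{\bar\rho}\,\rceil\le6\sqrt{\bar\rho}\,,\qquad s=k-\bar m(2r-1)\,.
\]
Since $\bar m(2r-1)\le24\sqrt{\bar\rho}\,m\le k/2$, we have $k/2\le s\le k$. Define the probability density
\[
\kappa(u)=I^{-1}u^m(1-u)^sJ(u)^{2\bar m}\,,\qquad I=\int_0^1u^m(1-u)^sJ(u)^{2\bar m}\,\rmd u\,.
\]
The roots of $J$ are positive, so $J(u)^{2\bar m}=\sum_{j=0}^{2\bar m(r-1)}(-1)^ja_ju^j$ with $a_j\ge0$. We define
\begin{equation}\label{eq:cj}
T=\sum_{j=0}^{2\bar m(r-1)}c_j\,T_{m+j,\;m+j+s+1}\,,\qquad c_j=\frac{(-1)^ja_j}{I}\int_0^1u^{m+j}(1-u)^s\,\rmd u\,.
\end{equation}
The $j$-th term is computed from the first $m+j+s+1\le\bar m(2r-1)+s=k$ samples of a common pool. By Lemma~\ref{lem:rank}, its rank has a density proportional to $u^{m+j}(1-u)^s$. By linearity,
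\[
\E[T]=\sum_j\frac{(-1)^ja_j}{I}\int_0^1h(u)\,u^{m+j}(1-u)^s\,\rmd u=\int_0^1h(u)\kappa(u)\,\rmd u\,.
\]

\textbf{Bias.} Restricting the integral defining $I$ to $[0,r^{-2}]$ gives
\begin{equation}\label{eq:I}
I\ge(1-r^{-2})^s\,(4/9)^{\bar m}\,r^{-2\bar m}/\bar m\,.
\end{equation}
Since $1/\bar\rho\ge r^{-2}$ and $J(u)\le1/(r^2u)$,
\[
\int_{1/\bar\rho}^1\kappa\le\frac{(1-r^{-2})^s}{I\,r^{4\bar m}}\int_{1/\bar\rho}^\infty u^{-\bar m-1}\,\rmd u\le\Big(\frac{9\bar\rho}{4r^2}\Big)^{\bar m}\le10^{-m}\,.
\]
The bias bound follows from \eqref{eq:kernel}.

\textbf{Size.} We use the last bound of Lemma~\ref{lem:fejer} and $4\bar mr\sqrt u\le su/2+8\bar m^2r^2/s$:
\[
I\sum_j|c_j|=\int_0^1u^m(1-u)^sJ(-u)^{2\bar m}\,\rmd u\le\int_0^\infty u^me^{-su+4\bar mr\sqrt u}\,\rmd u\le e^{8\bar m^2r^2/s}\,m!\,\Big(\frac2s\Big)^{\bar m}.
\]
By \eqref{eq:I} and the inequalities $(1-r^{-2})^s\ge e^{-2s/r^2}$, $\bar m!\le\bar m^{\bar m}$ and $x\le e^{x/e}$,
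\[
\sum_j|c_j|\le\exp\Big(\frac{8\bar m^2r^2}{s}+\frac{2s}{r^2}\Big)\Big(\frac{9\bar mr^2}{2s}\Big)^{\bar m}\le\exp\Big(\frac{10\bar m^2r^2}{s}+\frac{2s}{r^2}\Big)\,.
\]
Here $10\bar m^2r^2/s\le2880\,\bar\rho m^2/k$. Since $k<6\bar\rho m$, we also have $2s/r^2\le m/2$ and $m\le6\bar\rho m^2/k$. Hence $\|T\|\le2^m\sum_j|c_j|\le\exp(3000\,\bar\rho m^2/k)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bound follows from Theorem~\ref{thm:lower}, which gives $\Phi\le(9+2160)k$. For the upper bound, let
\[
m=\Big\lceil\frac{\log_2(22/\varepsilon)}{\nu-1}\Big\rceil\le C_\nu\ell\,,\qquad v=\frac{n\varepsilon^4}{16}\,,
\]
where $C_\nu$ may change from line to line. Both estimators of Theorem~\ref{thm:estimator} then have bias at most $\varepsilon/2$. Since $n\ge n_\nu(\varepsilon)$, the estimator in $(i)$ satisfies $\E[\|T\|^2]\le20(22/\varepsilon)^{(2-\nu)/(\nu-1)}\le v$. We now choose $k\le C_\nu\Phi$ so that $\E[\|T\|^2]\le v$.
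\begin{itemize}
\item If $n\le n_\nu(\varepsilon)^2$, take $k=\lceil6\bar\rho m\rceil$ and use $(i)$. Here $\log n\le C_\nu\ell$, so $k\le C_\nu\rho\ell^2/\log n$.
\item If $n>n_\nu(\varepsilon)^2$, then $v\ge\sqrt n$. Take $k=\lceil\max\{48\sqrt{\bar\rho}\,m,\ 12000\,\bar\rho m^2/\log n\}\rceil$. If $k\ge6\bar\rho m$, use $(i)$. Otherwise, $(ii)$ gives $\|T\|^2\le\exp(6000\,\bar\rho m^2/k)\le\sqrt n\le v$.
\end{itemize}
Run \eqref{eq:ASA} for $n$ steps with $A_j=I_d$, the constant step $\gamma=(nv)^{-1/2}$, and $H_j=-T$ computed at $(\theta_j,X_{j+1})$. Let $\mathcal{F}_j$ be generated by the first $j$ iterations, and write $g_j=\nabla V(\theta_j)$ and $\E[H_j\mid\mathcal{F}_j]=g_j+e_j$. The bounds on $T$ hold for every value of $X_{j+1}$, so $\|e_j\|\le\varepsilon/2$ and $\E[\|H_j\|^2\mid\mathcal{F}_j]\le v$. By H2 and $\langle g,g+e\rangle\ge(\|g\|^2-\|e\|^2)/2$,
\[
\E[V(\theta_{j+1})]\le\E[V(\theta_j)]-\frac\gamma2\,\E[\|g_j\|^2]+\frac{\gamma\varepsilon^2}8+\frac{\gamma^2v}2\,.
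\]
Let $\hat\theta$ be chosen uniformly among $\theta_0,\dots,\theta_{n-1}$. Summing over $j$ gives
\[
\E[\|\nabla V(\hat\theta)\|^2]\le\frac2{\gamma n}+\gamma v+\frac{\varepsilon^2}4=3\sqrt{\frac vn}+\frac{\varepsilon^2}4=\varepsilon^2\,.
\]
This algorithm has budget $(n,k)$, which completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:adagrad}}

We keep the notation $\mathcal{F}_j$, $g_j$, $e_j$, and let $C$ denote constants depending only on $c_\gamma$ and $\delta$. For $\nu=2$ we have $\bar\rho=9\rho$, and Theorem~\ref{thm:estimator}$(i)$ together with the projection gives
\[
\|e_j\|\le11(j+2)^{-1/4}\,,\qquad\E[\|H_j\|^2\mid\mathcal{F}_j]\le10\,,\qquad\|H_j\|\le2(j+2)^{1/4}\,.
\]
The recursion reads $\theta_{j+1}=\theta_j-c_\gamma B_jH_j$, where $B_j$ is diagonal with entries $(\delta(j+1)+\sum_{l\le j}H_l[i]^2)^{-1/2}$. Following \cite[Appendix A.5]{surendran}, we compare $B_j$ with the $\mathcal{F}_j$-measurable matrix $\tilde B_j$ obtained by omitting the term $l=j$. Both have norm at most $(\delta(j+1))^{-1/2}$.

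For $a>0$ and $x\in\R$,
\[
|x|\Big(\frac1{\sqrt a}-\frac1{\sqrt{a+x^2}}\Big)=\frac{|x|^3}{\sqrt a\sqrt{a+x^2}\,(\sqrt a+\sqrt{a+x^2})}\le\frac{x^2}{2a}\,.
\]
Since $\|g_j\|\le1$, this yields $|\langle g_j,(\tilde B_j-B_j)H_j\rangle|\le\|H_j\|^2/(2\delta(j+1))$. Therefore
\[
\E[\langle g_j,B_jH_j\rangle\mid\mathcal{F}_j]\ge\frac12\langle g_j,\tilde B_jg_j\rangle-\frac12\langle e_j,\tilde B_je_j\rangle-\frac5{\delta(j+1)}\ge\frac12\langle g_j,\tilde B_jg_j\rangle-\frac C{j+1}\,.
\]
Also $\E[\|B_jH_j\|^2]\le10/(\delta(j+1))$. Summing the descent inequality given by H2, we obtain
\begin{equation}\label{eq:sum}
\sum_{j=0}^n\E[\langle g_j,\tilde B_jg_j\rangle]\le C\log(n+2)\,.
\end{equation}
Let $\Omega=\{\sum_{j=0}^n\|H_j\|^2\le11(n+1)\}$. For $j\le n$, the martingale differences $\|H_j\|^2-\E[\|H_j\|^2\mid\mathcal{F}_j]$ have variance at most $\E[\|H_j\|^4]\le40\sqrt{n+2}$. By Chebyshev's inequality, $\PP(\Omega^c)\le40\sqrt{n+2}/(n+1)$. On $\Omega$, all diagonal entries of $\tilde B_0,\dots,\tilde B_n$ are at least $((\delta+11)(n+1))^{-1/2}$. Using \eqref{eq:sum} on $\Omega$ and $\|g_j\|\le1$ on $\Omega^c$,
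\[
\frac1{n+1}\sum_{j=0}^n\E[\|g_j\|^2]\le C\sqrt{\frac{\delta+11}{n+1}}\,\log(n+2)+\frac{40\sqrt{n+2}}{n+1}\,,
\]
which proves the first statement.

For the converse, take $\varepsilon=n^{-c/4}$. For large $n$, the error of the algorithm is at most $\varepsilon^2$, and we have $\varepsilon\le1/200$ and $n\ge1/\varepsilon$. Theorem~\ref{thm:lower} gives $k_n\ge c^2\rho\log n/(16\cdot2160)$. \qed

\end{document}
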